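# A SHORT PROOF OF THE $1/N^r$ ERROR ESTIMATE FOR ALTERNATIVE DUAL FRAMES IN SIGMA-DELTA QUANTIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lammers, Powell and Yılmaz showed that a stable $r$th order Sigma-Delta ($\Sigma\Delta$) scheme has error of order $1/N^r$ on a unit-norm frame of size $N$, provided that one reconstructs with a dual sampled from a smooth path which vanishes to sufficiently high order at its endpoint. They also constructed such duals for the harmonic frames. We give a short proof of both results. The error estimate follows from integration by parts, because the first $r$ antiderivatives of the quantization error are bounded by the state variables. For the harmonic frames in $\mathbb R^d$ with $N\ge (r+1)(d+1)$, a suitable dual is the canonical dual multiplied by one explicit scalar window. The estimate also applies to the original duals, with no loss in the constant.

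*Key words and phrases.* Sigma-Delta quantization, finite frames, alternative dual frames.

## 1. Introduction

A redundant frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ has many duals $\{f_n\}_{n=1}^N$, and each of them recovers $x\in\mathbb R^d$ exactly from the numbers $x_n=\langle x,e_n\rangle$. The duals stop being interchangeable once the $x_n$ are replaced by quantized values $q_n$ and one forms

$$\widetilde x=\sum_{n=1}^N q_nf_n. \tag{1.1}$$

For a stable $\Sigma\Delta$ scheme of order $r$, the bandlimited theory [5] suggests an error of order $1/N^r$. Lammers, Powell and Yılmaz [8] showed that the canonical dual can miss this rate. Their main result is that other duals attain it. It consists of a general criterion [8, Theorem 7.2] and an application to the harmonic frames [8, Theorem 8.8], which include the roots-of-unity frames.

The proof in [8] expands the error in higher differences of the $f_n$, and estimates the interior sum and the boundary terms separately using B-spline formulas. It then builds the duals coordinate by coordinate from Vandermonde systems, with different constructions in even and odd dimensions. Later proofs of the rate use other duals. The Sobolev duals of [2] rest on a lower bound for a smallest singular value, obtained by a Riemann sum argument and made quantitative for harmonic frames in [7]; see the survey [4]. The decimation duals of [10] rest on a lower frame bound for a decimated frame.

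The purpose of this note is to prove the result of [8] with none of these ingredients. We use two observations. The antiderivatives of the quantization error are moving averages of the state variables, so they are bounded. Also, a harmonic frame cannot distinguish the constant $1$ from a window whose other frequencies all exceed $d$, as long as there is no aliasing. Such a window can be made to vanish to any prescribed order at the endpoint.

Several of the underlying ideas are not new. The requirement that the reconstruction path terminate smoothly comes from [3] and [8]. Our moving averages are the B-splines of [5], applied to the state variables instead of the reconstruction kernel. Integration by parts against antiderivatives of the error is used for continuous-time modulators in [11], and estimates that retain all boundary terms are derived by finite differences in [6, 12]. Windows have also appeared in this subject: a dual associated with the Blackman filter is tested numerically in [9], and windowed reconstruction is discussed in [12].

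**Overview.** Sections 2 and 3 fix notation for frames and $\Sigma\Delta$ schemes. Section 4 proves the error estimate and deduces the criterion of [8]. Section 5.1 gives the windowed dual, which completes the proof of the rate for harmonic frames. The remaining two subsections are independent supplements. Section 5.2 treats the particular duals of [8], and Section 5.3 treats general frame paths, including those of [2]. The lower bound of [8] for canonical duals is a separate result and is not considered here.

## 2. Finite frames for $\mathbb R^d$

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\|\psi\|_{L^1}=\int_0^1\|\psi(t)\|\,dt$ for $\psi:[0,1]\to\mathbb R^d$. A *frame* for $\mathbb R^d$ is a finite spanning sequence $\{e_n\}_{n=1}^N$. A sequence $\{f_n\}_{n=1}^N$ is a *dual frame* to it if $\sum_{n=1}^N f_ne_n^T=I_d$. In that case (1.1) gives

$$x-\widetilde x=\sum_{n=1}^N(x_n-q_n)f_n. \tag{2.1}$$

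Summing geometric series shows that every $1$-periodic trigonometric polynomial $p$ of degree less than $N$ satisfies

$$\frac1N\sum_{n=1}^Np(n/N)=\int_0^1p(t)\,dt. \tag{2.2}$$

**Example 2.1** (Harmonic frames)**.** Let $d\ge2$ and $K=\lfloor d/2\rfloor$. Define

$$h(t)=\sqrt{\tfrac2d}\,\Big[\tfrac1{\sqrt2},\ \cos2\pi t,\ \sin2\pi t,\ \dots,\ \cos2\pi Kt,\ \sin2\pi Kt\Big]^T,$$

where the first entry is omitted when $d$ is even. Then

$$\|h(t)\|=1,\qquad \|h^{(j)}(t)\|\le(\pi d)^j,\qquad d\int_0^1h(t)h(t)^T\,dt=I_d. \tag{2.3}$$

For $N>2K$, the *harmonic frame* is $H_N^d=\{h(n/N)\}_{n=1}^N$. By (2.2) and (2.3), the vectors $\frac dNh(n/N)$ form a dual frame, which is the canonical one. The case $d=2$ is the roots-of-unity frame.

## 3. Sigma-Delta quantization

An $r$th order $\Sigma\Delta$ scheme, $r\ge1$, selects each $q_n$ from a finite alphabet and updates its state variables according to

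$$u_n^1=u_{n-1}^1+x_n-q_n,\qquad u_n^{j+1}=u_{n-1}^{j+1}+u_n^j\quad(1\le j<r), \tag{3.1}$$

for $n=1,\dots,N$, starting from $u_0^1=\dots=u_0^r=0$. It is *stable*, with constants $C_1,C_2>0$ independent of $N$, if

$$\max_n|x_n|<C_1\quad\Longrightarrow\quad\max_{n,j}|u_n^j|\le C_2. \tag{3.2}$$

Stable schemes of every order exist, even with a one-bit alphabet [5]. The rule that selects $q_n$ plays no role below.

Define the antiderivatives of the quantization error on $[0,N]$ by

$$U_1(t)=\sum_{1\le n\le t}(x_n-q_n),\qquad U_{j+1}(t)=\int_0^tU_j(s)\,ds.$$

**Lemma 3.1.** *For $1\le j\le r$ and $0\le t\le N$, one has $|U_j(t)|\le\max_n|u_n^j|$.*

*Proof.* Put $u_n^j=0$ for $n<0$, and let $v_j(t)=u^j_{\lfloor t\rfloor}$ for $t\le N$. Let $A$ be the moving average $(Av)(t)=\int_{t-1}^tv(s)\,ds$. Since averaging does not increase the supremum norm, it suffices to show that

$$U_j=A^{j-1}v_j. \tag{3.3}$$

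This is clear for $j=1$. Assume it for some $j<r$, and set $V=A^{j-1}v_{j+1}$, which vanishes for $t\le0$. By (3.1), $v_j(t)=v_{j+1}(t)-v_{j+1}(t-1)$. Applying $A^{j-1}$ gives $U_j(t)=V(t)-V(t-1)$. Integrating from $0$ to $t$ gives $U_{j+1}=AV=A^jv_{j+1}$. $\square$

## 4. Alternative dual frames for $\Sigma\Delta$ quantization

The following estimate involves one frame size at a time, so the path $\psi$ is free to depend on $N$.

**Theorem 4.1.** *Let $\psi\in C^r([0,1];\mathbb R^d)$, and suppose that the vectors $f_n=\frac1N\psi(n/N)$ form a dual frame to $\{e_n\}_{n=1}^N$. If the coefficients of $x$ satisfy $|x_n|<C_1$ and are quantized by a stable $r$th order scheme, then*

$$\|x-\widetilde x\|\le C_2\left(\sum_{j=0}^{r-1}\frac{\|\psi^{(j)}(1)\|}{N^{j+1}}+\frac{\|\psi^{(r)}\|_{L^1}}{N^r}\right). \tag{4.1}$$

*Proof.* Let $g(t)=\frac1N\psi(t/N)$, so that $f_n=g(N)-\int_n^Ng'$. Substitute this into the sum in (2.1), and then integrate by parts $r-1$ times, using $U_j(0)=0$:

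$$
\begin{aligned}
\sum_{n=1}^N(x_n-q_n)f_n&=U_1(N)g(N)-\int_0^NU_1\,g'\\
&=\sum_{j=0}^{r-1}(-1)^jU_{j+1}(N)\,g^{(j)}(N)+(-1)^r\int_0^NU_r\,g^{(r)}.
\end{aligned}\tag{4.2}
$$

Lemma 3.1 gives $|U_j|\le C_2$. Finally, $g^{(j)}(N)=N^{-j-1}\psi^{(j)}(1)$ and $\int_0^N\|g^{(r)}\|=N^{-r}\|\psi^{(r)}\|_{L^1}$. $\square$

The criterion of [8] can be read off from (4.1).

**Corollary 4.2.** *Let $\{e_n\}_{n=1}^N$ be a unit-norm frame with a dual $f_n=\frac1N\psi(n/N)$, where $\psi=[\psi_1,\dots,\psi_d]^T\in C^r([0,1];\mathbb R^d)$. Suppose that*

$$|\psi_i^{(j)}(1)|\le\frac{C_\psi}{N^{r-j-1}}\qquad(1\le i\le d,\ \ 0\le j\le r-1), \tag{4.3}$$

*and put $C_F=\sum_{i=1}^d\|\psi_i^{(r)}\|_{L^1}$. Then, for every stable $r$th order scheme and every $\|x\|<C_1$,*

$$\|x-\widetilde x\|\le\frac{C_2\,(C_F+r\sqrt d\,C_\psi)}{N^r}.$$

*Proof.* We have $|x_n|\le\|x\|<C_1$ and $\|\psi^{(r)}\|_{L^1}\le C_F$. Each of the $r$ terms of the sum in (4.1) is at most $\sqrt d\,C_\psi/N^r$. $\square$

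Theorem 7.2 of [8] assumes that $\psi(1)=0$ and that, for $j\ge1$, the bound in (4.3) holds throughout $[1-j/N,1]$. It concludes that $\|x-\widetilde x\|\le C_{\Sigma\Delta}(r)/N^r$, where

$$C_{\Sigma\Delta}(r)=C_2\Big(C_F+\frac{r(r+1)}2\,d\,C_\psi\Big). \tag{4.4}$$

Since $r\sqrt d\le r(r+1)d/2$, Corollary 4.2 contains that theorem. It also contains the variant mentioned in [8] in which $\psi$ depends on $N$.

## 5. Examples

### 5.1. Windowed duals for the harmonic frames

Fix $d\ge2$ and $r\ge1$. Set $L=d+1$ and $M=(r+1)L$, and define

$$w(t)=\operatorname{Re}\big(1-e^{2\pi iLt}\big)^r=1+\sum_{m=1}^r(-1)^m\binom rm\cos(2\pi mLt). \tag{5.1}$$

**Theorem 5.1.** *For $N\ge M$, the vectors*

$$f_n=\frac dN\,w(n/N)\,h(n/N),\qquad n=1,\dots,N,$$

*form a dual frame to $H_N^d$. For every stable $r$th order scheme and every $\|x\|<C_1$, reconstruction with this dual satisfies*

$$\|x-\widetilde x\|\le d\,C_2\Big(\frac{4\pi M}N\Big)^r. \tag{5.2}$$

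*Proof.* The entries of $hh^T$ have degree at most $d<L$, so they are orthogonal to $w-1$. The entries of $whh^T$ have degree at most $rL+d<N$. Thus (2.2) and (2.3) give

$$\sum_{n=1}^Nf_n\,h(n/N)^T=d\int_0^1whh^T=d\int_0^1hh^T=I_d.$$

Apply Theorem 4.1 with $\psi=d\,wh$. The first formula in (5.1) shows that $w$ vanishes to order at least $r$ at $t=1$, so the sum in (4.1) is zero. The second shows that $|w^{(j)}|\le2^r(2\pi rL)^j$. By (2.3) and the Leibniz rule,

$$\|\psi^{(r)}(t)\|\le d\,2^r(2\pi rL+\pi d)^r\le d\,(4\pi M)^r.\qquad\square$$

For the remaining sizes $2K<N<M$, the canonical dual already satisfies (5.2). Indeed, $|x_n-q_n|=|u_n^1-u_{n-1}^1|\le2C_2$, so its error is at most $2dC_2$. Hence every harmonic frame has an explicit dual for which (5.2) holds.

### 5.2. The duals of Lammers, Powell and Yılmaz

Theorem 8.8 of [8] is stated for a specific dual, which we now describe in all dimensions at once. Let $r\ge3$ and $k=\lceil r/2\rceil-1$. Put

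$$Q=\{K+1,\dots,K+k\},\qquad P=\begin{cases}Q\cup\{0\},&d\text{ even},\\ Q\cup\{K+k+1\},&d\text{ odd}.\end{cases}$$

Form $\psi$ from $d\,h$ by the replacements

$$\cos2\pi st\ \longmapsto\ \cos2\pi st-\sum_{m\in P}\alpha_{s,m}\cos2\pi mt,$$

$$\sin2\pi st\ \longmapsto\ \sin2\pi st-\sum_{m\in Q}\beta_{s,m}\sin2\pi mt,$$

where the constant entry in odd dimensions counts as the cosine with $s=0$. The coefficients are determined, with $0^0=1$, by

$$\sum_{m\in P}\alpha_{s,m}m^{2j}=s^{2j}\quad(0\le j\le k),\qquad\sum_{m\in Q}\beta_{s,m}m^{2j+1}=s^{2j+1}\quad(0\le j<k). \tag{5.3}$$

Up to normalization, these are the equations of [8, Lemmas 8.2, 8.6 and 8.7]. Lagrange interpolation at the distinct nodes $m^2$ gives their unique solutions:

$$\alpha_{s,m}=\prod_{l\in P\setminus\{m\}}\frac{s^2-l^2}{m^2-l^2},\qquad\beta_{s,m}=\frac sm\prod_{l\in Q\setminus\{m\}}\frac{s^2-l^2}{m^2-l^2}.$$

The sequence in question is $F_N^d(r)=\{\frac1N\psi(n/N)\}_{n=1}^N$.

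**Theorem 5.2.** *If $N>d+k$, then $F_N^d(r)$ is a dual frame to $H_N^d$. For every $N$ for which it is a dual frame, every stable $r$th order scheme and every $\|x\|<C_1$,*

$$\|x-\widetilde x\|\le\frac{C_2\big(\|\psi^{(r-1)}(1)\|+\|\psi^{(r)}\|_{L^1}\big)}{N^r}. \tag{5.4}$$

*Proof.* The frequencies of $\psi-d\,h$ lie in $P$, and none of them occurs in $h$. Hence $\int_0^1\psi h^T=I_d$. The entries of $\psi h^T$ have degree at most $K+\max P=d+k$, so (2.2) gives duality for $N>d+k$.

Each entry of $\psi$ is even or odd, and (5.3) says that its derivatives of the same parity vanish at $0$ up to order $2k$. By periodicity, $\psi^{(j)}(1)=0$ for all $j\le2k$. Since $2k\ge r-2$, (4.1) reduces to (5.4). $\square$

Any constant $C_\psi$ admissible in [8] bounds each $|\psi_i^{(r-1)}(1)|$. The numerator in (5.4) is therefore at most $C_2(C_F+\sqrt d\,C_\psi)\le C_{\Sigma\Delta}(r)$. This proves [8, Theorem 8.8] with its stated duals and constant.

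The duality range $k<N-K$ given in [8, Lemmas 8.1 and 8.5] is slightly too large. For $d=2$, $k=1$ and $N=3$, one has $\psi_2(t)=2\sin2\pi t-\sin4\pi t$, and the lower right entry of $\sum_nf_nh(n/N)^T$ equals $3/2$. The condition $N>d+k$ excludes this aliasing.

### 5.3. General frame paths

Theorem 4.1 asks for smoothness only of the dual. If explicit constants are not needed, one can therefore treat much more general frames, including the piecewise $C^1$ paths of [2]. The dual used below is a $V$-dual in the sense of Chou and Güntürk; see [4, Section 3.3.3].

**Theorem 5.3.** *Let $e:[0,1]\to\mathbb R^d$ be Riemann integrable, with components that are linearly independent in $L^2[0,1]$. For all sufficiently large $N$, the vectors $e_n=e(n/N)$ form a frame and have a dual with the following property. For each $r\ge1$ there is a constant $B_r$, depending only on $e$ and $r$, such that every stable $r$th order scheme satisfies*

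$$\|x-\widetilde x\|\le\frac{B_rC_2}{N^r}\qquad\text{whenever }\max_n|x_n|<C_1.$$

*Proof.* The Gram matrix $\int_0^1ee^T$ is invertible and $e$ is bounded. Choose $\phi\in C_c^\infty((0,1);\mathbb R^d)$ so close to $e$ in $L^1$ that $G=\int_0^1\phi e^T$ is invertible. The Riemann sums $G_N=\frac1N\sum_n\phi(n/N)e_n^T$ converge to $G$, so their inverses exist and are uniformly bounded for large $N$. The vectors $f_n=\frac1NG_N^{-1}\phi(n/N)$ satisfy $\sum_nf_ne_n^T=I_d$. Apply Theorem 4.1 with $\psi=G_N^{-1}\phi$, all of whose derivatives vanish at $1$. $\square$

The same argument recovers the singular value bound behind the Sobolev duals of [2]. Let $E$ and $F$ have the columns $e_n$ and $f_n$ above, and let $D$ be the $N\times N$ backward difference matrix. Given $u\in\mathbb R^N$, use the identity (4.2) with $D^ru$ in place of $(x_n-q_n)_n$, so that $u^r=u$. Averaging does not increase $L^2$ norms, so (3.3) gives $\|U_r\|_{L^2[0,N]}\le\|u\|$. The Cauchy–Schwarz inequality then yields

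$$\|FD^ru\|\le N^{-r-1/2}\,\|\psi^{(r)}\|_{L^2[0,1]}\,\|u\|.$$

Since $FD^r$ is a left inverse of $D^{-r}E^T$, it follows that $\sigma_{\min}(D^{-r}E^T)\ge c\,N^{r+1/2}$ for large $N$, where $c>0$ depends only on $e$ and $r$.

## References

1. J.J. Benedetto, A.M. Powell, Ö. Yılmaz, Sigma-Delta ($\Sigma\Delta$) quantization and finite frames, *IEEE Transactions on Information Theory,* **52** (2006), 1990–2005. (General background for Sections 2 and 3.)
2. J. Blum, M. Lammers, A.M. Powell, Ö. Yılmaz, Sobolev duals in frame theory and Sigma-Delta quantization, *Journal of Fourier Analysis and Applications,* **16** (2010), 365–381.
3. B.G. Bodmann, V.I. Paulsen, S. Abdulbaki, Smooth frame path termination for higher order sigma-delta quantization, *Journal of Fourier Analysis and Applications,* **13** (2007), 285–307.
4. E. Chou, C.S. Güntürk, F. Krahmer, R. Saab, Ö. Yılmaz, Noise-shaping quantization methods for frame-based and compressive sampling systems, in: *Sampling Theory, a Renaissance,* Birkhäuser, 2015, 157–184.
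5. I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, *Annals of Mathematics (2),* **158** (2003), 679–710.
6. O. Graf, F. Krahmer, S. Krause-Solberg, One-bit Sigma-Delta modulation on the circle, arXiv:1911.07647.
7. F. Krahmer, R. Saab, R. Ward, Root-exponential accuracy for coarse quantization of finite frame expansions, *IEEE Transactions on Information Theory,* **58** (2012), 1069–1079.
8. M. Lammers, A.M. Powell, Ö. Yılmaz, Alternative dual frames for digital-to-analog conversion in Sigma-Delta quantization, *Advances in Computational Mathematics,* **32** (2010), 73–102.
9. M. Lammers, A.M. Powell, Ö. Yılmaz, On quantization of finite frame expansions: sigma-delta schemes of arbitrary order, *Proceedings of SPIE,* 2007.
10. K.-C. Lin, Adapted decimation on finite frames for arbitrary orders of Sigma-Delta quantization, arXiv:1902.05976.
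11. D. Surroop, P. Combes, P. Martin, Error estimates in second-order continuous-time Sigma-Delta modulators, arXiv:2011.12877.
12. S. Wang, Research report on noise-shaped one-bit coefficients in discrete polynomial Fourier extension, arXiv:2607.24868.
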